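\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Alg}{\textsc{Alg}}
\newcommand{\Opt}{\textsc{Opt}}
\newcommand{\Wait}{\textsc{Wait}}
\newcommand{\Persist}{\(\tau\)-\textsc{Persist}}

\title{Proportional Throughput with Advance-Notice:\\ Which job should your scheduler wait for?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jobs with release times and deadlines are to be scheduled in real time on one machine, without preemption, so as to maximize the total processing time of the completed jobs. An input has \(t\)-advance-notice if every job of length \(p\) is announced at least \(tp\) time units before its release. Mottu proved that on such inputs a deterministic algorithm can be \(\frac{t-t^2}{1+t-t^2}\)-competitive for \(0<t\le\frac12\), and \(\frac15\)-competitive for \(t\ge\frac12\).

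We give a short, direct proof. Our algorithm waits for the longest job that passes a simple eligibility test, and then runs it. Its analysis needs no auxiliary preemptive algorithm, no chains of interruptions and no geometric series. The algorithm does not know \(t\), and for every \(t>0\) it achieves the better ratio \(\min\{\frac{t}{2t+1},\frac14\}\), which was obtained earlier by Borodin, He and Mottu. We also include a proof of Mottu's upper bound \(\frac{t}{2t+1}\) for deterministic algorithms, which matches this ratio when \(t\le\frac12\).
\end{abstract}

\section{Introduction}

\subsection{The model}

An input is a finite sequence of jobs. A job \(J\) has an announcement time \(a_J\ge 0\), a release time \(r_J\ge a_J\), a processing time or \emph{length} \(p_J\), and a deadline \(d_J\). A schedule assigns to some of the jobs pairwise disjoint intervals \([s_J,s_J+p_J)\) with \(r_J\le s_J\le d_J-p_J\). Its value is the total length of these jobs; that is, weights are \emph{proportional}. We assume \(0<p_J\le d_J-r_J\), since other jobs contribute nothing.

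An algorithm learns of \(J\), with all its parameters, at time \(a_J\). Its decision at time \(x\) may use the announcements made up to and including \(x\). All algorithms in this paper are deterministic. Unless we say otherwise they are non-preemptive: a job that has been started runs to completion.

\subsection{Related Works}

When running jobs may be interrupted, the ratio \(\frac14\) for proportional weights is classical. Baruah et al.\ \cite{Baruah} obtained it for preemptive scheduling, and Woeginger \cite{Woeginger} for jobs with fixed start times. Fung \cite{Fung} obtained it for general jobs with an algorithm that never returns to an interrupted job (our account of this result follows \cite{BHM}).

Mottu \cite{Mottu} proposed advance-notice as a substitute for interruptions. The main result of that paper \cite[Corollary 6]{Mottu} appears below as Corollary~\ref{cor:main}. Its original proof has three stages. It first defines a preemptive algorithm, \Persist, which abandons a job for one more than \(\tau\) times as long. It then bounds the loss along each chain of interruptions by a geometric series, following Woeginger. Finally it shows that, given \(\frac1\tau\)-advance-notice, a second algorithm can simulate the first and skip the attempts that will fail.

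The best bounds known to us are those of Borodin, He and Mottu \cite[Figure 1]{BHM}: \(\frac{t}{2t+1}\) for \(t\le\frac12\), and \(\frac14\) for \(t\ge\frac12\). Their preemptive algorithm \cite[Theorem 7]{BHM} also has a threshold \(\tau\), but it interrupts only when the replacement reaches its latest start time. It is \(\frac1{\tau+2}\)-competitive for \(\tau\ge2\), even for the more general \(C\)-benevolent weights. Reaching the advance-notice bound from this algorithm, with \(\tau=1/t\), still means analyzing a preemptive algorithm and then removing its interruptions.

Our contribution is a more direct route to the same ratio. A threshold serves to make the time spent on abandoned jobs small compared with the job that is finally completed. We impose that outcome as a rule instead: the scheduler waits only for a job that is at least as long as the \emph{entire} wait. There is then no chain to sum and no interruption to remove. The analysis comes down to three one-line cases in Lemma~\ref{lem:cover}.

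Several ingredients are borrowed. Charging the optimum to a range of time around each completed job comes from \cite{Woeginger,Mottu}. The fact that a job announced too late to be considered must be short comes from \cite{Mottu}. Basing decisions on latest start times appears in \cite{Baruah,KS,BHM}, and comparing a job with the length of the current period of activity is in the spirit of the algorithm \(TD_1\) of \cite{Baruah}. No result of these papers is used in our proofs.

\subsection{Preliminaries}

Write \(\Alg\) for the value an algorithm obtains on an input, and \(\Opt\) for the largest value of any schedule. As in \cite{Mottu}, the competitive ratio is the limit inferior of \(\Alg/\Opt\) over inputs with \(\Opt\to\infty\). Our positive results hold on every input of the stated class, with no additive constant.

\begin{definition}[\cite{Mottu}]
An input has \emph{\(t\)-advance-notice} if \(r_J-a_J\ge t\,p_J\) for each of its jobs \(J\).
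\end{definition}

The \emph{window} of \(J\) is \([r_J,d_J)\), and its \emph{latest start time} is \(\ell_J=d_J-p_J\).

\begin{observation}\label{obs:count}
Let \(S\) be a set of jobs. If the windows of all jobs outside \(S\) are covered by a family of intervals of total length \(T\), then \(\Opt\le T+\sum_{J\in S}p_J\).
\end{observation}

\begin{proof}
In any schedule, the jobs outside \(S\) occupy disjoint parts of the union of these intervals.
\end{proof}

\section{The Power of Waiting}

\subsection{An Algorithm for Proportional Weights without Preemption}

The algorithm \Wait{} works in rounds and runs one job in each round. It executes the following code at time \(0\), and again whenever it completes a job.

\begin{algorithm}[H]
\caption{One round of \Wait}
\begin{algorithmic}[1]
\State Wait until the first time \(b\), possibly the present, at which some job \(K\) not yet run satisfies \(r_K\le b\le\ell_K\).
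\State For this round, call a job \(K\) not yet run \emph{eligible} if
\[ r_K\le b\le \ell_K \qquad\text{or}\qquad b\le \ell_K\le b+p_K. \]
\State Wait until the first time \(s\ge b\) at which, among the eligible jobs announced so far, some longest one \(J\) has been released.
\State Run \(J\) from \(s\) until \(e=s+p_J\).
\end{algorithmic}
\end{algorithm}

New announcements may change the job that the algorithm is waiting for, but \(b\) stays fixed throughout the round. The eligibility of a job can therefore be tested as soon as the job is known. We identify the round with the interval \([b,e)\). The round is \emph{prompt} if \(s=b\), and \emph{delayed} otherwise.

\begin{observation}\label{obs:round}
In every round the time \(s\) exists, \(J\) meets its deadline, and \(e-b\le 2p_J\). In a delayed round, the window of \(J\) lies in \([b,b+2p_J)\).
\end{observation}

\begin{proof}
Some job is eligible by line 1, and a longest eligible job eventually meets the condition of line 3. Any job \(J\) that meets this condition already meets it at time \(\max\{b,r_J\}\), since it is released by then and the set of announced jobs only grows. So \(s\) exists and \(s=\max\{b,r_J\}\le\ell_J\).

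In a prompt round, \(e-b=p_J\). In a delayed round \(r_J>b\), so \(J\) is eligible by the second condition. Thus \(b<r_J=s\le\ell_J\le b+p_J\), which gives \(e\le d_J\le b+2p_J\).
\end{proof}

\subsection{Analysis with Advance-Notice}

Fix \(t>0\) and an input with \(t\)-advance-notice, and put \(m=\max\{2,1/t\}\). The \emph{range} of a round \([b,e)\) that runs \(J\) is the interval \([b,\,e+m\,p_J)\).

\begin{lemma}\label{lem:cover}
If \Wait{} never runs a job \(K\), then the ranges cover the window of \(K\).
\end{lemma}

\begin{proof}
Every time in \([r_K,\ell_K]\) belongs to a round, since otherwise line 1 would begin a round at that time. It remains to cover \([\ell_K,\ell_K+p_K)\). Let \([b,e)\) be the round containing \(\ell_K\), and suppose it starts \(J\) at time \(s\). Its range covers \([\ell_K,\ell_K+p_K)\) provided that \(p_K\le m\,p_J\). This holds in each of the following cases.
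\begin{description}
\item[Case 1:] \(K\) is not eligible. Then \(p_K<\ell_K-b<e-b\le 2p_J\).
\item[Case 2:] \(K\) is eligible and \(a_K\le s\). Then \(p_K\le p_J\) by the choice of \(J\).
\item[Case 3:] \(K\) is eligible and \(a_K>s\). Then \(t\,p_K\le r_K-a_K<e-s=p_J\). \qedhere
\end{description}
\end{proof}

\begin{theorem}\label{thm:main}
For every \(t>0\) and every input with \(t\)-advance-notice and proportional weights, the non-preemptive algorithm \Wait{} satisfies
\[ \Opt\le\bigl(2+\max\{2,1/t\}\bigr)\cdot\Alg. \]
That is, it is \(\min\{\frac{t}{2t+1},\frac14\}\)-competitive on these inputs.
\end{theorem}

\begin{proof}
Let \(S\) be the set of jobs run in prompt rounds. The ranges cover the window of every other job, by Observation~\ref{obs:round} if it is run in a delayed round and by Lemma~\ref{lem:cover} if it is never run. Apply Observation~\ref{obs:count}. A prompt round contributes a range of length \((1+m)p_J\), and a further \(p_J\) because \(J\in S\). A delayed round contributes only its range, of length at most \((2+m)p_J\). Summing over the rounds gives \(\Opt\le(2+m)\Alg\).
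\end{proof}

\begin{corollary}[Mottu's main theorem]\label{cor:main}
On inputs with \(t\)-advance-notice and proportional weights, a non-preemptive algorithm can be \(\frac{t-t^2}{1+t-t^2}\)-competitive when \(0<t\le\frac12\), and \(\frac15\)-competitive when \(t\ge\frac12\).
\end{corollary}

\begin{proof}
For \(t\le\frac12\) we have \(2+m=2+\frac1t<1+\frac1{1-t}+\frac1t=\frac{1+t-t^2}{t-t^2}\). For \(t\ge\frac12\) we have \(2+m=4<5\).
\end{proof}

\subsection{The Original Algorithm Revisited}

The proof of the main theorem is complete. Mottu also states the guarantee for the particular algorithm \Persist, so we record that Observation~\ref{obs:count} yields this version as well. Nothing else depends on this subsection.

When a job is released, \Persist{} starts it if the machine is idle, or if it is more than \(\tau\) times as long as the running job, which is then interrupted. At a completion, \Persist{} starts from scratch a longest uncompleted job that can feasibly start, if there is one. At equal times we handle the completion first, and then the releases one by one.

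\begin{proposition}[\cite{Mottu}]
For \(\tau>1\) and proportional weights, \Persist{} is \(\frac{\tau-1}{\tau^2+\tau-1}\)-competitive. On inputs with \(\frac1\tau\)-advance-notice, a non-preemptive algorithm can complete the same jobs at the same times.
\end{proposition}

\begin{proof}
Cut the busy time into rounds at the completions. A round that completes a job of length \(p\) lasts at most \(p+p/\tau+p/\tau^2+\dots=\frac{\tau}{\tau-1}p\). Extend it to the right by \(\tau p\).

If \(K\) is never completed, then throughout \([r_K,\ell_K]\) the machine runs jobs of length at least \(p_K/\tau\). Indeed, this holds after the release of \(K\) and after each completion in that interval, and interruptions only increase the running length. So the extended rounds cover the window of \(K\). Observation~\ref{obs:count}, with \(S\) the set of completed jobs, gives
\[ \Opt\le\Bigl(\frac{\tau}{\tau-1}+\tau+1\Bigr)\Alg=\frac{\tau^2+\tau-1}{\tau-1}\,\Alg. \]

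An attempt to run \(J\) from time \(s\) fails exactly when some \(K\) with \(p_K>\tau p_J\) is released during it. With \(\frac1\tau\)-advance-notice, any such \(K\) has \(a_K\le r_K-p_K/\tau<s\). An algorithm that simulates \Persist{} can therefore recognize each failing attempt when it begins, and stay idle during it.
\end{proof}

\section{The Limits of Advance-Notice}

The following bound and its construction are due to Mottu \cite[Theorem 7]{Mottu}. We scale the construction so that it applies directly to the asymptotic ratio.

\begin{theorem}\label{thm:upper}
For \(t>0\), every deterministic non-preemptive algorithm has competitive ratio at most \(\frac{t}{2t+1}\) on inputs with \(t\)-advance-notice and proportional weights.
\end{theorem}

\begin{proof}
Let \(L>3\). At time \(0\), announce a job \(J\) with length \(L\), release time \(r=tL\) and deadline \(r+3L+L/t\). If the algorithm never starts it, then \(\Alg=0\) and \(\Opt=L\).

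Otherwise, let \(s\) be its start time. At time \(s+1\), announce the following jobs, each exactly as long as its window:
\begin{itemize}
\item finitely many jobs of length at most \(1/t\) whose windows partition \([s+2,\,s+L-1)\);
\item one job of length \((L-2)/t\), released at \(s+L-1\).
\end{itemize}
This input has \(t\)-advance-notice. Each new job can start only while the algorithm is running \(J\), so \(\Alg=L\).

The new windows are disjoint and lie in \([s,s+L+L/t)\). An offline schedule can run all the new jobs and also \(J\): it starts \(J\) at \(r\) if \(s\ge r+L\), and at \(s+L+L/t\) otherwise. Hence \(\Opt=L+(L-3)+(L-2)/t\). Letting \(L\to\infty\) proves the bound.
\end{proof}

\begin{corollary}
Consider deterministic non-preemptive algorithms on inputs with \(t\)-advance-notice and proportional weights. For every \(0<t\le\frac12\), \Wait{} has the optimal competitive ratio \(\frac{t}{2t+1}\). For no \(t>0\) is the ratio \(\frac12\) attainable.
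\end{corollary}

\section{Conclusion and Open Problems}

To use advance-notice with proportional weights, it is enough to wait for the longest eligible job. A job lost during a round is short because it failed the eligibility test, lost the comparison of lengths, or was announced too late. This proves Mottu's theorem, with the improved constants of \cite{BHM}, using one algorithm for all \(t>0\).

For \(t>\frac12\), the best deterministic ratio lies between \(\frac14\) and \(\frac{t}{2t+1}\), and we do not narrow this gap. In our analysis the obstacle is Case 1 of Lemma~\ref{lem:cover}, which gains nothing from additional notice. We have also not treated the other weight functions studied in \cite{Mottu,BHM}. It would be interesting to know whether a similar eligibility test works for \(C\)-benevolent weights when \(t\ge1\).

\begin{thebibliography}{9}

\bibitem{Baruah}
S.~Baruah, G.~Koren, D.~Mao, B.~Mishra, A.~Raghunathan, L.~Rosier, D.~Shasha and F.~Wang.
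On the competitiveness of on-line real-time task scheduling.
\emph{Real-Time Systems}, 4(2):125--144, 1992.

\bibitem{BHM}
A.~Borodin, C.~He and N.~Mottu.
Revisiting real-time interval and throughput maximization.
arXiv:2607.16163v3, December 2026.

\bibitem{Fung}
S.~P.~Y. Fung.
Online scheduling with preemption or non-completion penalties.
\emph{Journal of Scheduling}, 17, 2014.

\bibitem{KS}
G.~Koren and D.~Shasha.
\(D^{over}\): An optimal on-line scheduling algorithm for overloaded uniprocessor real-time systems.
\emph{SIAM Journal on Computing}, 24(2):318--339, 1995.

\bibitem{Mottu}
N.~A. Mottu.
Real time proportional throughput maximization: How much advance notice should you give your scheduler?
arXiv:2511.16023, November 2025; version dated May 2026.

\bibitem{Woeginger}
G.~J. Woeginger.
On-line scheduling of jobs with fixed start and end times.
\emph{Theoretical Computer Science}, 130(1):5--16, 1994.

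\end{thebibliography}
\end{document}
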